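# On a Short Proof of Model Selection Consistency of the Elastic Net When $p \gg n$

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jia and Yu (2010) proved that, under the Elastic Irrepresentable Condition and two growth conditions, the Elastic Net recovers the signs of a sparse coefficient vector with probability tending to one. We give a short, self-contained proof of their theorem under the same hypotheses. It rests on one deterministic inequality: the suitably scaled coefficients and the residual of a ridge regression are, taken together, no longer than the response. This controls the relevant and the irrelevant predictors at once, and replaces both variance calculations of the original proof. The whole argument consists of expanding two squares and taking one union bound. It also gives uniqueness of the solution and an exponential bound on the failure probability for finite $n$.

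*Key words and phrases:* Elastic Irrepresentable Condition; Elastic Net; Lasso; Ridge regression; Sign consistency.

## 1. Introduction

Penalized least squares is a standard way to fit a regression with more predictors than observations. Ridge regression (Hoerl and Kennard (1970)) stabilizes the fit, and the Lasso (Tibshirani (1996)) makes it sparse. The Elastic Net of Zou and Hastie (2005) combines the two penalties. Jia and Yu (2010) gave conditions under which it finds the true model when the dimension and the sparsity may grow with the sample size. Our purpose is to simplify the proof of that result, their Theorem 1.

The observations are

$$Y = X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2 I), \tag{1.1}$$

where $\sigma>0$ is fixed and $X$ is a non-random $n\times p$ matrix with columns $X_1,\dots,X_p$. We order the predictors so that $\beta_k\neq0$ exactly when $k\le q$. The subscripts $(1)$ and $(2)$ select the first $q$ and the last $p-q$ entries of a vector, or columns of $X$. Put $C_{11}=X_{(1)}^TX_{(1)}/n$, $C_{21}=X_{(2)}^TX_{(1)}/n$, and $s=\operatorname{sign}(\beta_{(1)})$.

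For non-random $\lambda_1>0$ and $\lambda_2\ge0$, a (naïve) Elastic Net estimate is a minimizer over $\theta\in\mathbb R^p$ of

$$L(\theta)=\|Y-X\theta\|_2^2+\lambda_2\|\theta\|_2^2+\lambda_1\|\theta\|_1 . \tag{1.2}$$

All of $X,\beta,p,q,\lambda_1,\lambda_2$ may depend on $n$.

For the Lasso ($\lambda_2=0$), sign recovery is governed by the Irrepresentable Condition (Meinshausen and Bühlmann (2006); Zhao and Yu (2006); Zou (2006)), and Wainwright (2009) treated general scalings of $p$, $q$, and $n$. Yuan and Lin (2007) found the corresponding condition for the Elastic Net with $p$ and $q$ fixed. Jia and Yu (2010) use it in the following form.

**Elastic Irrepresentable Condition (EIC).** For some $\eta>0$ independent of $n$,

$$\Big\|C_{21}\Big(C_{11}+\frac{\lambda_2}{n}I\Big)^{-1}\Big(s+\frac{2\lambda_2}{\lambda_1}\beta_{(1)}\Big)\Big\|_\infty\le1-\eta . \tag{1.3}$$

The condition presupposes that the smallest eigenvalue of $C_{11}+\frac{\lambda_2}{n}I$, denoted by $C_{min}$, is positive. The matrix $C_{11}$ itself may be singular, and $q$ may exceed $n$.

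Section 2 states the ridge inequality and the theorem. Section 3 explains what the proof borrows from earlier work and what it removes, and Section 4 concludes. The lemma and the theorem are proved in the Appendix, which relies on no cited result.

## 2. Model Selection Consistency

**Definition 1.** *Property $\mathcal R$ holds if some minimizer $\hat\beta$ of (1.2) satisfies $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)$, where $\operatorname{sign}(0)=0$. Property $\mathcal R^*$ holds if, in addition, the minimizer is unique.*

Write

$$A=X_{(1)},\qquad G=A^TA+\lambda_2I,\qquad \lambda=\lambda_1/2,$$

so that the smallest eigenvalue of $G$ is $nC_{min}$. The noise enters the proof only through the coefficients and the residual of its ridge regression on the relevant predictors,

$$u=G^{-1}A^T\epsilon,\qquad v=\epsilon-Au. \tag{2.1}$$

**Lemma 1.** *For every $\epsilon\in\mathbb R^n$,*

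$$nC_{min}\|u\|_2^2+\|v\|_2^2\le\|\epsilon\|_2^2 . \tag{2.2}$$

The same regression applied to the signal $X\beta$ has coefficients

$$\gamma=G^{-1}A^TA\beta_{(1)}=\Big(C_{11}+\frac{\lambda_2}{n}I\Big)^{-1}C_{11}\beta_{(1)}.$$

Jia and Yu (2010) assume throughout their paper, in their (2.7), that

$$\operatorname{sign}(\gamma)=s, \tag{2.3}$$

and we list this assumption explicitly. Set

$$\rho=\min_{i\le q}|\gamma_i|,\qquad \delta=\rho-\lambda\|G^{-1}s\|_\infty .$$

**Theorem 1.** *In model (1.1), let $\|X_k\|_2=\sqrt n$ for all $k$, and assume EIC and (2.3).*

*(i) Whenever $\delta>0$,*

$$1-P(\mathcal R^*)\le q\exp\Big(-\frac{nC_{min}\delta^2}{2\sigma^2}\Big)+(p-q)\exp\Big(-\frac{\eta^2\lambda_1^2}{8n\sigma^2}\Big). \tag{2.4}$$

*(ii) Suppose that $q>1$, $p-q>1$, and, as $n\to\infty$,*

$$\text{(a)}\quad \frac{\lambda_1^2}{n\log(p-q)}\to\infty,$$

$$\text{(b)}\quad \frac1\rho\Bigg\{\sqrt{\frac{\log q}{nC_{min}}}+\frac{\lambda_1}{n}\Big\|\Big(C_{11}+\frac{\lambda_2}{n}I\Big)^{-1}s\Big\|_\infty\Bigg\}\to0 .$$

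*Then $P(\mathcal R^*)\to1$, and hence $P(\mathcal R)\to1$.*

Part (ii), with the conclusion $P(\mathcal R)\to1$, is the theorem of Jia and Yu (2010). Part (i) is obtained on the way to it, and lets us replace the limits (a) and (b) by explicit constants.

**Corollary 1.** *Under the assumptions of Theorem 1(i), $P(\mathcal R^*)\ge1-1/p$ if*

$$\lambda_1\ge\frac{4\sigma}{\eta}\sqrt{n\log p}\qquad\text{and}\qquad \delta\ge2\sigma\sqrt{\frac{\log p}{nC_{min}}}.$$

*Proof.* Both exponentials in (2.4) are at most $p^{-2}$. □

The standing assumption (2.3) cannot be omitted from the theorem.

**Example 1.** Take $p=4$ and $q=2$, with $X_1=X_2$ orthogonal to $X_3$ and $X_4$, and all columns of norm $\sqrt n$. Let $\beta_{(1)}=(2,-1)^T$, $\lambda_1=n^{3/4}$, and $\lambda_2=n$. Then $C_{21}=0$, $C_{min}=1$, and $\gamma=(1/3,1/3)^T$, so EIC, (a), and (b) hold while (2.3) fails. The function $L$ is strictly convex and symmetric in $\theta_1,\theta_2$. Its minimizer therefore has $\hat\beta_1=\hat\beta_2$, and $\mathcal R$ never holds.

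## 3. Comparison with Earlier Proofs

Like earlier proofs, ours exhibits a vector with the correct signs and checks that it is optimal. This plan appears in Fuchs (2005), Zhao and Yu (2006), and the primal-dual witness method of Wainwright (2009), from whom we also take the use of a union bound. Since the minimizer is unique, our vector is necessarily the one found by Jia and Yu (2010). The simplification lies in how it is checked.

Jia and Yu first derive a necessary and sufficient condition for $\mathcal R$ from the Karush–Kuhn–Tucker equations. This produces two families of Gaussian variables, which they analyze separately. For the irrelevant predictors, they expand $(I-AG^{-1}A^T)^2$, add a positive semidefinite term, and recombine the products. For the relevant predictors, they bound the diagonal of $G^{-1}A^TAG^{-1}$. They quote a bound on expected Gaussian maxima from Ledoux and Talagrand (1991), adapt it to absolute values, and combine it with Markov's inequality for each family.

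Here the single identity behind Lemma 1 replaces both variance calculations, and no covariance matrix is formed. The only probability estimate is the tail of one normal variable, so the results on Gaussian maxima are not needed. Optimality and uniqueness are read off together from a sum of nonnegative terms, so the characterization of $\mathcal R$ is not needed either.

The shorter proof also gives a better bound. With $K=\eta^2\lambda_1^2/\{8n\sigma^2\log(p-q)\}$, the original bound for the irrelevant predictors is a constant times $K^{-1/2}$, whereas the corresponding term of (2.4) is $(p-q)^{1-K}$.

When $\lambda_2=0$, the residual $v$ is an orthogonal projection of $\epsilon$, which is what makes the variance bound in Wainwright (2009) quick. Zou and Hastie (2005) showed that the Elastic Net is a Lasso on augmented data, but this does not make Theorem 1 a direct application of the Lasso theorem. The augmented noise contains the deterministic block $-\sqrt{\lambda_2}\,\beta$ (see Hebiri and van de Geer (2011), Lemma 1), and EIC may hold only because this block cancels part of the contribution of $s$.

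Later work on related estimators keeps the two separate analyses. Zhu, Adjakossa, Lévy-Leduc, and Ternès (2021) study a generalized Elastic Net, and include eigenvalue bounds for the two noise covariance matrices among their hypotheses. Nouraie, Zhu, and Muller (2026) use the primal-dual witness method with EIC for a Lasso on a randomly perturbed design.

We claim no novelty for (2.2) as an inequality. It follows from Pythagoras' theorem in the augmented data, and is closely related to the firm nonexpansiveness of proximal maps (Moreau (1965)). Our point is that this one inequality supplies everything the theorem needs about how the design acts on the noise.

## 4. Conclusion

The theorem of Jia and Yu (2010) has a short explanation. In the absence of noise, its hypotheses give each relevant coefficient a margin $\delta$ from zero, and each irrelevant predictor a margin $\eta\lambda_1/2$ from entering the model. Noise moves the coefficients by $u$ and the residual by $v$, and Lemma 1 bounds both movements at once. Conditions (a) and (b) make the margins large enough for a union bound over the $p$ predictors.

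## Appendix: Proofs

**Proof of Lemma 1.** By (2.1),

$$A^Tv=Gu-A^TAu=\lambda_2u. \tag{1}$$

Hence

$$\|\epsilon\|_2^2=\|Au+v\|_2^2=\|Au\|_2^2+2\lambda_2\|u\|_2^2+\|v\|_2^2\ge u^TGu+\|v\|_2^2,$$

and $u^TGu\ge nC_{min}\|u\|_2^2$. □

**Proof of Theorem 1.** Assume $\delta>0$ in the first two steps.

*1. Analysis of the noise.* Consider the $p$ linear functions of $\epsilon$

$$\sqrt{nC_{min}}\;u_i\quad(i\le q),\qquad X_j^Tv/\sqrt n\quad(j>q).$$

By Lemma 1, each is at most $\|\epsilon\|_2$ in absolute value for every $\epsilon$. So each equals $a^T\epsilon$ for a non-random $a$ with $\|a\|_2\le1$. With $\phi$ the standard normal density, for $t>0$,

$$P(|a^T\epsilon|\ge\sigma t)\le2\int_0^\infty\phi(x+t)\,dx\le e^{-t^2/2},$$

because $\phi(x+t)\le\phi(x)e^{-t^2/2}$ for $x\ge 0$. By the union bound, the event

$$\|u\|_\infty<\delta\quad\text{and}\quad\|X_{(2)}^Tv\|_\infty<\eta\lambda \tag{2}$$

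fails with probability at most the right side of (2.4).

*2. Analysis of the estimate.* Suppose (2) holds. Let $d=G^{-1}(\lambda s+\lambda_2\beta_{(1)})$, so that EIC reads $\|X_{(2)}^TAd\|_\infty\le(1-\eta)\lambda$. Define $\hat\beta$ by

$$\hat\beta_{(1)}=\beta_{(1)}-d+u=\gamma-\lambda G^{-1}s+u,\qquad\hat\beta_{(2)}=0 .$$

By (2), $\|\hat\beta_{(1)}-\gamma\|_\infty<\rho$, so (2.3) gives $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)$.

Put $z=X^T(Y-X\hat\beta)-\lambda_2\hat\beta$. Since $Y-X\hat\beta=Ad+v$, we get from (1), EIC, and (2) that

$$z_{(1)}=Gd-\lambda_2\beta_{(1)}=\lambda s,\qquad \|z_{(2)}\|_\infty=\|X_{(2)}^T(Ad+v)\|_\infty<\lambda .$$

In particular $z^T\hat\beta=\lambda\|\hat\beta\|_1$. Expanding the squares in (1.2) therefore gives, for any $\theta=\hat\beta+h$,

$$L(\theta)-L(\hat\beta)=\|Xh\|_2^2+\lambda_2\|h\|_2^2+2\sum_{k=1}^p\big(\lambda|\theta_k|-z_k\theta_k\big).$$

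Every term on the right is nonnegative, so $\hat\beta$ is a minimizer. If the right side vanishes, the sum forces $h_{(2)}=\theta_{(2)}=0$. The first two terms then add up to $h_{(1)}^TGh_{(1)}$, so $h_{(1)}=0$ as well. Thus (2) implies $\mathcal R^*$, which proves (i).

*3. Passage to the limit.* By (b), $\delta/\rho\to1$ and $nC_{min}\rho^2/\log q\to\infty$. In particular, (i) applies for large $n$. Together with (a), these limits show that each term of (2.4) has the form $m^{1-K_n}$, where $m$ is $q$ or $p-q$ and $K_n\to\infty$. Since $m\ge2$, both terms tend to zero, which proves (ii). □
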